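# Consistency threshold of a least extended variance estimator for growing maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-minimizers of the empirical extended variance of a Kohonen map whose number $k$ of units and minimal distance $\delta\ge0$ between centroids vary with the number $n$ of observations in $[0,1]^d$. Put $N=\min(\delta^{-d},k^{1+2/d})$. Assume a density bounded above and below, and neighborhoods of comparable total weights. If $n/(N\log n)\to\infty$, the ratio of the extended variance of every quasi-minimizer to the least extended variance tends almost surely to $1$. This order is sharp for cubic grids with a fixed finite-range neighborhood linking adjacent units, when $\delta$ is at most a small multiple of $k^{-1/d}$. In that case, if $n/(N\log n)\to0$ and the tolerance vanishes slowly enough, the ratio tends to infinity for some quasi-minimizers.

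## 1. Introduction

The extended variance, or distortion, measures the quality of a Kohonen map (see Kohonen [7]). Each observation pays for its distance to the nearest centroid and to the neighbors of that centroid on a grid. Rynkiewicz [9, 10] proved the strong consistency of the maps that almost minimize the empirical criterion, for a bounded density, a fixed grid and a fixed positive separation of the centroids. Larger samples, however, are summarized by larger maps. We determine how fast the map may grow, and how this depends on the separation.

The observations are i.i.d. with law $P$ on $\Omega=[0,1]^d$, where $d$ is fixed, and $P_n$ is their empirical measure. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(z,r)$ for closed balls.

**Definition 1.1.** The units form a set $I\subset\mathbb Z^e$ of cardinality $k$, with $e\le d$. The neighborhood function $\Lambda:\mathbb Z^e\to[0,1]$ is even, with $\Lambda(0)=1$. The total weight of the unit $i$ is $s_i=\sum_{j\in I}\Lambda(i-j)$.

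**Definition 1.2.** For $\delta\ge0$, the set of admissible maps, assumed nonempty, is
$$D=D_I^\delta=\{x\in\Omega^I:\ \|x_i-x_j\|\ge\delta\text{ for }i\ne j\}.$$
There is no constraint when $\delta=0$.

**Definition 1.3.** The closed Voronoi cell $\bar C_i(x)$ is the convex set of the $\omega\in\Omega$ such that $\|x_i-\omega\|\le\|x_j-\omega\|$ for all $j$. The winner $i_x(\omega)$ is the lexicographically first unit whose closed cell contains $\omega$.

**Definition 1.4.** The extended variance and its empirical version are
$$V(x)=\tfrac12\int g_x\,dP,\qquad V_n(x)=\tfrac12\int g_x\,dP_n,\qquad g_x(\omega)=\sum_{j\in I}\Lambda(i_x(\omega)-j)\|x_j-\omega\|^2 .$$
We put $V^*=\inf_DV$.

From now on $I$, $\Lambda$ and $\delta$ may depend on $n$, deterministically. Since $k$ centroids quantize a density with an error of order $k^{-2/d}$, we measure the tolerance on that scale. For a positive sequence $\beta(n)\to\infty$, the set of quasi-minimizers is
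$$\bar\chi_n^\beta=\Big\{x\in D:\ V_n(x)<\inf_DV_n+\frac{k^{-2/d}}{\beta(n)}\Big\}.$$
For fixed $k$ this is the definition of [9]. As $V^*$ may tend to $0$, consistency must be stated for the ratio $V(x)/V^*$. Let
$$N=\min\big(\delta^{-d},\,k^{1+2/d}\big),\qquad 0^{-d}=\infty .$$

**Theorem 1.5.** *Let $P$ have a density $f\le B$.*

*(i) Assume that $\max_is_i/\min_is_i$ stays bounded. Assume also either that $n/(k^{1+2/d}\log n)\to\infty$, or that $f\ge b>0$ on $\Omega$ and $n/(N\log n)\to\infty$. Then, for every $\beta(n)\to\infty$,*
$$\sup_{x\in\bar\chi_n^\beta}\frac{V(x)}{V^*}\xrightarrow{a.s.}1\qquad\text{and}\qquad\frac{\inf_DV_n}{V^*}\xrightarrow{a.s.}1 .$$

*(ii) Assume that $f\ge b>0$ on $\Omega$, that $I=\{1,\dots,m\}^e$ with $m=m_n$, and that $0\le\delta\le2^{-e-1}k^{-1/d}$. Let $\Lambda$ be fixed and finitely supported, with $\Lambda(1,0,\dots,0)>0$. If $n/(N\log n)\to0$, there is a deterministic sequence $\beta(n)\to\infty$ such that*
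$$\sup_{x\in\bar\chi_n^\beta}\frac{V(x)}{V^*}\xrightarrow{a.s.}\infty .$$

Part (i) contains the theorem of [9, 10] (see Corollary 3.1). The weights in (ii) are bounded, so in that setting the threshold has exact order $N\log n$. Without separation it is $k^{1+2/d}\log n$. A separation starts to help at $\delta^d\asymp k^{-1-2/d}$, and it lowers the threshold to $k\log n$ at $\delta\asymp k^{-1/d}$, the largest order for which $D$ is nonempty. For example, if $k\asymp\sqrt n$ and $\delta=0$, consistency for every $\beta$ holds exactly when $d\ge3$. The logarithm decides the case $d=2$.

The theorem leaves open the critical order $n\asymp N\log n$. Part (ii) makes no claim about rapidly vanishing tolerances, or about neighborhoods of infinite range.

Most earlier work concerns K-means, where $\Lambda=\mathbf 1_{\{0\}}$ and the criterion is continuous. Pollard [8] proved consistency for fixed $k$. Bartlett, Linder and Lugosi [2] and Bachem et al. [1] give bounds with an explicit dependence on $k$, and Wong [11] lets $k$ grow in dimension one. Part (ii) is specific to the neighborhood term (see Remark 4.5). It comes from units whose cells contain no observation, and which can therefore be torn from their neighbors at no empirical cost.

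Like [8, 9], we first prove a uniform law of large numbers, here in ratio form, and deduce consistency from it. We then prove inconsistency below the threshold.

## 2. Uniform law of large numbers

The first bound needs neither a density nor a separation. It rests on two classical results.

- *Relative deviations* (Vapnik and Chervonenkis, see [3, Theorem 5.1]). Suppose that a class of sets cuts at most $S$ subsets out of any $2n$ points, and let $\eta^2=4\log(4S/\alpha)/n$. Each of the inequalities $P(E)-P_n(E)\le\eta\sqrt{P(E)}$ and $P_n(E)-P(E)\le\eta\sqrt{P_n(E)}$ holds for all $E$ in the class with probability at least $1-\alpha$.
- *Sign patterns* (Warren, see [5, Corollary 2.1]). For $M\ge v$, a family of $M$ polynomials of degree at most $2$ in $v$ real variables takes at most $(44M/v)^v$ sign patterns in $\{-,0,+\}^M$.

**Lemma 2.1.** *Let $P$ be any law on $\Omega$ and let $0<\varepsilon<1$. With probability at least $1-n^{-2}$, for all $x\in\Omega^I$,*
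$$|V_n(x)-V(x)|\le\varepsilon V(x)+C_d\,\frac{k\log(2kn)}{\varepsilon n}\,\max_is_i .$$

*Proof.* Consider the sets $E=\{g_x>u\}$. Whether a given $\omega$ lies in $E$ is determined by the signs of
$$\|x_i-\omega\|^2-\|x_j-\omega\|^2\quad(i\neq j),\qquad\sum_j\Lambda(i-j)\|x_j-\omega\|^2-u\quad(i\in I).$$
These are $k^2$ polynomials of degree at most $2$ in the $kd+1$ variables $(x,u)$. Hence $S\le(88nk^2)^{kd+1}$. Take $\alpha=1/(2n^2)$, so that $\eta^2\le C_dk\log(2kn)/n$.

Since $\eta\sqrt a\le\varepsilon a/2+\eta^2/(2\varepsilon)$, the two relative deviation inequalities give
$$|P_n(E)-P(E)|\le\varepsilon P(E)+\eta^2/\varepsilon .$$
We integrate over $u\in[0,d\max_is_i]$, an interval that contains all values of $g_x$. ∎

For separated centroids there is a bound that involves neither $k$ nor $\Lambda$.

**Lemma 2.2.** *Assume $0<b\le f\le B$ on $\Omega$ and let $\varepsilon>0$. There are $C,c>0$, depending only on $\varepsilon,d,b,B$, such that for $0<\delta\le1$, with probability at least $1-C\delta^{-d}\exp(-cn\delta^d)$,*
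$$|V_n(x)-V(x)|\le\varepsilon V(x)\qquad\text{for all }I,\ \Lambda\text{ and }x\in D_I^\delta .$$

*Proof.* Let $r=\delta/(4\sqrt d)$ and $0<\theta<1$. Partition $\Omega$ into at most $C_d(\theta\delta)^{-d}$ equal cubes $Q$ of diameter less than $\theta r$. By the Chernoff bound, with a probability of the stated form,
$$|P_n(Q)-P(Q)|\le\theta P(Q)\quad\text{for all }Q.\tag{1}$$

Fix $x$ and $i$, and let $K=\bar C_i(x)$, of volume $|K|$. This cell contains the image of $\Omega$ under the homothety of center $x_i$ and ratio $\delta/(2\sqrt d)$. It therefore contains a ball $\mathcal B(w,r)$.

Where $i$ wins, $g_x$ equals a function $G(\omega)=s_i\|\omega-a\|^2+G(a)$, where $a$ is a weighted mean of centroids and $G(a)\ge0$. Let $L=\max_K\|\omega-a\|$, attained at $\omega^0$, and let $G^*=\max_KG$. On $\omega^0+\frac14(K-\omega^0)$ we have $\|\omega-a\|\ge L/2$. Hence
$$\int_KG\,dP\ge4^{-d-1}b\,|K|\,G^*.\tag{2}$$

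By convexity, a cube that meets $K$ without lying in its interior is contained in $w+(1+\theta)(K-w)$ and misses $w+(1-\theta)(K-w)$. Such cubes have total volume at most $C_d\theta|K|$. By (1), they contribute at most $C_d\theta B|K|G^*$ to the integral of $g_x$ over $\{i_x=i\}$, under either $P$ or $P_n$.

A cube in the interior of $K$ is won by $i$. Since $r\le L$, the oscillation of $G$ on it is at most $2s_iL\theta r\le2\theta G^*$. So (1) gives $|\int_QG\,d(P_n-P)|\le7\theta G^*P(Q)$.

Adding these bounds and using (2), we obtain
$$\Big|\int_{\{i_x=i\}}g_x\,d(P_n-P)\Big|\le C_d\,\theta\,\frac Bb\int_{\{i_x=i\}}g_x\,dP .$$
It remains to take $\theta$ small and to sum over $i$. ∎

## 3. Consistency

Put $h=k^{-1/d}$.

*Proof of Theorem 1.5 (i).* For a small $c=c(d,B)$, any $k$ balls of radius $ch$ have total probability at most $1/2$. Outside the balls centered at the $x_j$, we have $g_x\ge c^2h^2\min_is_i$. Therefore
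$$V(x)\ge\tfrac14c^2h^2\min_is_i\ge\tfrac14c^2h^2\qquad\text{for all }x.\tag{3}$$

We claim that
$$\varepsilon_n:=\sup_{x\in D}\Big|\frac{V_n(x)}{V(x)}-1\Big|\xrightarrow{a.s.}0 .$$
Under the first hypothesis, $k\le n$ for large $n$. Lemma 2.1 and (3) then give $\varepsilon_n\le\varepsilon+Ck^{1+2/d}\log n/(\varepsilon n)$ with probability at least $1-n^{-2}$.

Under the second hypothesis, we use this bound for the $n$ such that $N=k^{1+2/d}$. Along the other $n$ we have $n\delta^d/\log n\to\infty$, and we apply Lemma 2.2 with separation $\min(\delta,1)$. For each $\varepsilon$ the failure probabilities are summable, so the claim follows from the Borel–Cantelli lemma.

The claim gives $\inf_DV_n/V^*\to1$. Moreover, for $x\in\bar\chi_n^\beta$,
$$(1-\varepsilon_n)V(x)\le V_n(x)\le(1+\varepsilon_n)V^*+h^2/\beta(n),$$
and $h^2/\beta(n)=o(V^*)$ by (3). ∎

For a fixed map, both the density and the separation can be dropped.

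**Corollary 3.1.** *Fix $I$, $\Lambda$ and $\delta\ge0$, and let $P$ be any law on $\Omega$. Let $\bar\chi$ be the set of cluster points of the sequences minimizing $V$ on $D$. Almost surely, every neighborhood of $\bar\chi$ contains $\bar\chi_n^\beta$ for all large $n$.*

*Proof.* Since $V$ is bounded, Lemma 2.1 gives $\sup_D|V_n-V|\to0$ almost surely. Hence $\sup_{\bar\chi_n^\beta}V\to V^*$, and we conclude by compactness of $D$. ∎

If $\delta>0$ and $P$ has a density, $V$ is continuous on $D$ by dominated convergence. Then $\bar\chi=\arg\min_DV$, and we recover the theorem of [9, 10].

## 4. Inconsistency below the threshold

We now assume the hypotheses of Theorem 1.5 (ii). Since $N\le k^3$, we have $k\ge n^{1/4}$ for large $n$.

Let $\lambda$ be the least positive value of $\Lambda$, and $\Delta$ the cardinality of its support. The set $\mathcal N(i)=\{j\in I:\Lambda(i-j)>0\}$ has at most $\Delta$ elements. For large $n$ it contains $i$ and at least one other unit.

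We first show that $V^*$ is of order $h^2$. Folding one grid into another is a classical device. We give a version that also provides covering and separation.

**Lemma 4.1.** *There is $x^\circ\in D$ with $g_{x^\circ}\le C_0h^2$ on $\Omega$, where $C_0=C_0(d,\Lambda)$. In particular, $V^*$ and $\inf_DV_n$ are at most $C_0h^2$.*

*Proof.* Let $p$ be the least power of $2$ with $p^d\ge m$. Put $\nu=p^e$ and $M=p^{d-e}$, so that $1/h\le\nu<2^e/h$. For $u\in\{0,\dots,p^d-1\}^e$, define $\varphi(u)\in(\mathbb R/\mathbb Z)^d$ by
$$\varphi_r(u)=\frac{u_r}{\nu}\quad(1\le r\le e),\qquad\varphi_{e+l}(u)=\sum_{r\le e:\ M^{r-1}<\nu^l}\frac{M^{r-1}u_r}{\nu^{l+1}}\quad(1\le l\le d-e).$$
All coefficients are at most $1/\nu$.

Each half-open cube of side $1/\nu$ in the torus contains $\varphi(u)$ for exactly one $u$. To see this, write $u_r=v_r+\nu w_r$ with $0\le v_r<\nu$. The integer $W=\sum_rM^{r-1}w_r$ ranges bijectively over $\{0,\dots,\nu^{d-e}-1\}$. As $\nu^l$ divides $M^{r-1}$ whenever $M^{r-1}\ge\nu^l$, the coordinate $\varphi_{e+l}(u)$ equals $W/\nu^l$ plus a function of $v$, modulo $1$. The first $e$ sides of the cube thus determine $v$, and the other sides determine the digits of $W$ in base $\nu$, one after the other.

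Send $i\in I$ to $u=(\lfloor(i_r-1)p^d/m\rfloor)_r$. This map is injective and $C_d$-Lipschitz, and its image is $C_d$-dense. Apply $\varphi$, and then apply $s\mapsto2\operatorname{dist}(s,\mathbb Z)$ to each coordinate. We obtain a $C_dh$-Lipschitz map from $I$ to $\Omega$ with $C_dh$-dense image.

Each cube of the grid of mesh $1/\nu$ receives at most $2^d$ units. Move them to distinct centers of its $2^d$ half-size subcubes. The Lipschitz and density bounds persist with a larger $C_d$, and they give the bound on $g_{x^\circ}$. The separation is at least $1/(2\nu)\ge\delta$. ∎

The main step is the following.

**Proposition 4.2.** *For every $A\ge1$ there is a deterministic $n_0(A)$ such that, for $n\ge n_0(A)$, with probability at least $1-n^{-2}$ some $y\in D$ satisfies*
$$V_n(y)<\inf_DV_n+h^2/A\qquad\text{and}\qquad V(y)\ge Ah^2 .$$

We start from a near-minimizer of $V_n$ and modify it in small balls. In each ball, one unit and all its neighbors are moved into a region free of observations. These units are then exchanged between distant balls. The difficulty is that the initial map may already have units with distant neighbors and empty cells, and these units must not gain any observation.

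Below, $C$ and $c$ denote positive constants that depend only on $d,\Lambda,b,B,A$. We shall choose three further constants $R_0$, $q\in\mathbb N$ and $\Theta$, all at least $1$, in this order, and then take $n$ large. The constants $C,c$ do not depend on them.

### Scales and empty cubes

Let $\gamma=1/(4d)$, and define $t$ by $t^d=\max(\delta^d,\Theta h^{d+2})$. Then $t^d\le\Theta/N$, so $nt^d=o(\log k)$. For each $n$ we distinguish two cases.

- **Case I:** $\delta^d\le k^{-1-\gamma}$. Put $R=R_0$. For large $n$ we have $t^d\le k^{-1-\gamma}$, so $t=o(h)$.
- **Case II:** $\delta^d>k^{-1-\gamma}$. Put $R=k^{\gamma/d}$. For large $n$ we have $t=\delta\le h$ and $R\ge R_0$.

Let $\rho=Rh$. In both cases $\rho\to0$ and $(\rho/t)^d\ge k^\gamma$.

Fix two deterministic families of points, called *sites*, each of cardinality at least $c\rho^{-d}$, such that all the balls $\mathcal B(z,10\rho)$ are disjoint and contained in $\Omega$. We require the first coordinate to be less than $1/3$ on the balls of one family, and greater than $2/3$ on those of the other.

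Let $\mathcal E_n$ be the event that, for every site $z$, some cube
$$H=w+[-qt,qt]^d\subset\mathcal B(z,\rho/2),\qquad w\in t\mathbb Z^d,$$
contains no observation. Each site has at least $cq^{-d}k^\gamma$ disjoint candidate cubes. Since $nt^d=o(\log k)$, each of them is empty with probability at least $k^{-\gamma/2}$ for large $n$.

Multinomial counts are negatively associated [6]. Hence the probability that disjoint cubes are all occupied is at most the product of their occupation probabilities, and for large $n$
$$\mathbb P(\mathcal E_n^c)\le Ck\exp(-cq^{-d}k^{\gamma/2})\le n^{-2}.$$
The rest of the argument is deterministic, on $\mathcal E_n$.

### Regular sites

Choose $x\in D$ with $V_n(x)<\inf_DV_n+h^2/(2A)$. By Lemma 4.1, $V_n(x)\le Ch^2$. If $V(x)\ge Ah^2$, we take $y=x$. Assume therefore that $V(x)<Ah^2$.

Let $U(z)=\{i:x_i\in\mathcal B(z,3\rho)\}$. Call a site $z$ *regular* if
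$$|U(z)|\le CR^d,\qquad\int_{\mathcal B(z,10\rho)}g_x(\omega)\,d\omega\le Ch^2\rho^d,\tag{4}$$
$$P_n(\mathcal B(z,5\rho))\le C\rho^d,\qquad\int\sum_{j\in U(z)}\Lambda(i_x(\omega)-j)\|x_j-\omega\|^2\,dP_n(\omega)\le Ch^2\rho^d.\tag{5}$$
Summed over the sites, the four left-hand sides are at most $k=R^d\rho^{-d}$, $2V(x)/b$, $1$ and $2V_n(x)$. By Markov's inequality, we can fix $C$ so that at least half of the sites of each family are regular.

Put $\ell_i=\max_{j\in\mathcal N(i)}\|x_i-x_j\|$. This length always refers to the initial map $x$. If $i=i_x(\omega)$, then $\|x_i-x_j\|\le2\|x_j-\omega\|$ for all $j$, so
$$g_x(\omega)\ge\max\big(\|x_i-\omega\|^2,\ \lambda\ell_i^2/4\big).\tag{6}$$

**Lemma 4.3.** *If $R_0$ is large enough, the following hold at every regular site $z$.*

1. *Every point of $\mathcal B(z,9\rho)$ is within $T$ of a centroid, where $T=CR^{d/(d+2)}h\le\rho/100$.*
2. *At least $cR^d$ units $i$ satisfy $\ell_i\le Ch$ and $x_j\in\mathcal B(z,\rho)$ for all $j\in\mathcal N(i)$. We call these units short.*
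3. *In Case II, every unit with $x_i\in\mathcal B(z,9\rho)$ satisfies $\ell_i\le Ck^\gamma h$.*

*Proof.* 1. Let $\omega\in\mathcal B(z,9\rho)$ and $r=\min(\rho,\min_i\|x_i-\omega\|)$. Then $g_x\ge r^2/4$ on $\mathcal B(\omega,r/2)$, and (4) gives $r^{d+2}\le Ch^2\rho^d$, that is, $r\le T$. The ratio $T/\rho=CR^{-2/(d+2)}$ is at most $1/100$ for large $R_0$.

2. By (4), $g_x\le Ch^2$ on at least half of $\mathcal B(z,\rho/4)$. By (6), the winner $i$ of such a point is within $Ch$ of it and has $\ell_i\le Ch$. Comparing volumes shows that there are at least $cR^d$ such winners. For large $R_0$, they and their neighbors lie in $\mathcal B(z,\rho)$.

3. The unit $i$ wins the interior of $\mathcal B(x_i,\delta/2)$, which lies in $\mathcal B(z,10\rho)$. So (4) and (6) give $\ell_i^2\le Ch^2(\rho/\delta)^d\le Ch^2k^{2\gamma}$. ∎

Let $\bar\ell$ be the bound $Ch$ of item 2 in Case I, and the bound $Ck^\gamma h$ of item 3 in Case II.

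A *rearrangement at $z$* moves only units of $U(z)$ and keeps them in $\mathcal B(z,3\rho)$. Suppose that we perform rearrangements at some regular sites, and let $z$ be one of them. Every point of the sphere $\partial\mathcal B(z,5\rho)$ is within $T$ of a centroid that has not moved. Thus, before and after, a closed cell that meets this sphere has its centroid within $T$ of it. Since a closed cell is convex and contains its centroid, we obtain:

**(L)** The closed cells of the units of $U(z)$ lie in $\mathcal B(z,5\rho)$, and a closed cell that meets $\mathcal B(z,5\rho)$ has its centroid in $\mathcal B(z,6\rho)$.

Consequently, winners change only in the balls $\mathcal B(z,5\rho)$, and the sites can be treated separately.

### Hiding a unit and its neighbors

**Lemma 4.4.** *One can choose $R_0$ and $q$, independently of $\Theta$, so that the following holds for large $n$. At every regular site $z$ there are a rearrangement $x'\in D$ and a unit $j$ with $\mathcal N(j)\subset U(z)$ such that:*

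*(a) the cells $\bar C_i(x')$, $i\in\mathcal N(j)$, contain no observation;*

*(b) $x'_j$ is at distance at least $t$ from all other centroids;*

*(c) every observation keeps its winner or receives a winner $i$ with $\ell_i\le\bar\ell$.*

*Proof.* Let $j$ be a short unit, and let $H$, of center $w$, be the empty cube given by $\mathcal E_n$.

**Case I.** The interval $[\rho,2\rho]$ contains at least $\rho/(20T)$ disjoint closed intervals of length $8T$. By (4), one of them contains $\|x_i-z\|$ for at most $CR^dT/\rho$ units. Its upper half contains an interval $(\sigma,\sigma+\mu)$ free of these distances, with $\mu\ge cT/R^d$. Since $t=o(h)$, we have $\mu\ge5\sqrt d\,t$ for large $n$.

We move the units of $U'=\{i:\|x_i-z\|\le\sigma\}$. This set contains the short units and their neighbors. The *layer* is the set of $i\in U'$ with $\|x_i-z\|\ge\sigma-4T$. It has at most $CR^dT/\rho$ elements.

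All new positions are taken in the lattice $t\mathbb Z^d$. The *outer positions* are of three types:

1. the lattice points within $3\sqrt d\,t$ of a centroid of the layer;
2. at most $C(\rho/T)^d$ lattice points of $\mathcal B(z,\sigma)\setminus H$, chosen so that every point of $\mathcal B(z,\sigma)$ is within $T$ of one of them, which is possible because $qt=o(T)$;
3. the $2d$ centers of the faces of $H$.

The *inner positions* are the lattice points $p$ with $\|p-w\|_1\le qt/2$. None of them is outer.

The number of outer positions is at most
$$CR^{d-2/(d+2)}+CR^{2d/(d+2)}+2d .$$
We fix $R_0$ so that this is less than $cR^d-\Delta$, with $c$ as in item 2 of Lemma 4.3. We then fix $q\ge\Delta+2$ so that the number of inner positions exceeds the bound $CR_0^d$ in (4).

Fill every outer position with a short unit not in $\mathcal N(j)$. Put $j$ at $w$, and put the remaining units of $U'$ at distinct other inner positions. The new positions are distinct lattice points of $\mathcal B(z,\sigma+3\sqrt d\,t)$. The unmoved centroids are at distance at least $\sigma+\mu$ from $z$. As $t\ge\delta$, this gives $x'\in D$ and (b).

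To prove (a), take $w$ as the origin and put $a=qt$. Let $\omega\notin H$, and let $v$ be a face center with $\langle\omega,v\rangle=a\|\omega\|_\infty$. For every inner position $p$,
$$\|\omega-v\|^2-\|\omega-p\|^2\le a^2-2a\|\omega\|_\infty+2\|p\|_1\|\omega\|_\infty\le a^2-a\|\omega\|_\infty<0 .$$
So the closed cells of all inner positions lie in $H$, and (a) follows.

To prove (c), let an observation $\omega$ have old winner $i$ and new winner $i'$. If $i'\in U'$, it occupies an outer position and is therefore short. If neither $i$ nor $i'$ is in $U'$, then $i'=i$. We exclude the remaining case $i\in U'$, $i'\notin U'$ by finding an outer position strictly closer to $\omega$ than $x_{i'}$.

- Suppose that $i$ is not in the layer. By item 1 of Lemma 4.3 and convexity, $\bar C_i(x)\subset\mathcal B(x_i,T)$, so $\omega\in\mathcal B(z,\sigma-3T)$. A position of type 2 is within $T$ of $\omega$, whereas $\|x_{i'}-\omega\|\ge3T$.
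- Suppose that $i$ is in the layer and $\|\omega-x_i\|\ge2\sqrt d\,t$. Go from $x_i$ towards $\omega$ by $2\sqrt d\,t$ and round to the lattice, an error of at most $\sqrt d\,t/2$. This gives a position of type 1 strictly closer to $\omega$ than $x_i$, and $\|x_i-\omega\|\le\|x_{i'}-\omega\|$.
- Suppose that $i$ is in the layer and $\|\omega-x_i\|<2\sqrt d\,t$. Rounding $\omega$ gives a position of type 1 within $\sqrt d\,t/2$ of $\omega$, whereas $\|x_{i'}-\omega\|\ge\mu-2\sqrt d\,t\ge3\sqrt d\,t$.

**Case II.** Here $t=\delta$. Add to the positions of the centroids a maximal set $F\subset\mathcal B(w,q\delta)$ of new points such that all positions remain $\delta$-separated. Then $|F|\le(2q+1)^d$, and every point of $\mathcal B(w,q\delta)$ is at distance less than $\delta$ from a position, which lies in $\mathcal B(z,\rho)$.

By item 1 of Lemma 4.3, the annulus $\mathcal B(z,3\rho)\setminus\mathcal B(z,\rho)$ contains at least $c(\rho/T)^d$ centroids, and this number tends to infinity. Delete $|F|$ of these positions. The ball $\mathcal B(z,3\rho)$ again contains $|U(z)|$ positions.

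Call a position *inner* if it lies in $\mathcal B(w,(q-1)\delta)$. Its closed cell contains no point at distance exactly $\delta$ from it, so by convexity this cell lies in $H$. The balls of radius $\delta$ around the inner positions cover $\mathcal B(w,(q-2)\delta)$. Hence there are at least $(q-2)^d\ge\Delta$ inner positions.

Assign the units of $U(z)$ bijectively to the positions in $\mathcal B(z,3\rho)$, giving inner positions to $\mathcal N(j)$. Then $x'\in D$, and (a) and (b) hold. Property (c) follows from (L) and item 3 of Lemma 4.3. ∎

### Exchanging the hidden units

*Proof of Proposition 4.2.* Let $J=\lceil C_1h^2/t^d\rceil$, where $C_1=C_1(d,\lambda,b,A)$ is fixed below. Then
$$J\rho^d\le R_0^d\Big(\frac{C_1}{\Theta}+\frac1k\Big)\ \text{ in Case I},\qquad J\rho^d\le C_1k^{2\gamma-2/d}+k^{\gamma-1}\ \text{ in Case II}.\tag{7}$$
For $\Theta$ and then $n$ large, each family therefore has at least $J$ regular sites. Apply Lemma 4.4 at $J$ regular sites of each family. Let $x'\in D$ be the resulting map, and $j_z$ the distinguished unit of the site $z$. By (L), properties (a), (b) and (c) hold at all these sites together.

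Pair the chosen sites of one family with those of the other. In each pair, exchange the positions of the two distinguished units. This defines $y\in D$.

*The theoretical variance.* By (b), the unit $j_z$ wins the open ball of radius $t/2$ around its new position. It has a neighbor that remains in $\mathcal B(z,3\rho)$, at distance at least $1/3$ from that ball. Thus $g_y\ge\lambda/9$ on $2J$ disjoint balls of radius $t/2$ in $\Omega$. For a suitable $C_1$,
$$V(y)\ge c_d\,b\lambda\,Jt^d\ge Ah^2 .$$

*The empirical variance.* By (a), no observation lies in the closed cell of an exchanged unit or of one of its neighbors. Hence $V_n(y)=V_n(x')$. We compare $g_{x'}$ with $g_x$ at an observation $\omega$.

Suppose that the winner of $\omega$ has changed. Then $\omega\in\mathcal B(z,5\rho)$ for a chosen site $z$. By (L) and (c), the new winner $i$ satisfies $x_i\in\mathcal B(z,6\rho)$ and $\ell_i\le\bar\ell$. No unit moves by more than $6\rho$ from $x$ to $x'$, so $g_{x'}(\omega)\le\Delta(17\rho+\bar\ell)^2$.

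Suppose that the winner has not changed. Then only the terms of $g_x(\omega)$ indexed by $j\in U(z)$, for a chosen $z$, are modified. If $\omega\in\mathcal B(z,5\rho)$, such a term becomes at most $64\rho^2$, and at most $\Delta$ of them are nonzero. Otherwise $\|x_j-\omega\|\ge2\rho$, so $\|x'_j-\omega\|\le4\|x_j-\omega\|$ and the term is multiplied by at most $16$.

Summing over the observations and using (5), we obtain
$$V_n(y)-V_n(x)\le CJ\rho^d\,(h^2+\rho^2+\bar\ell^{\,2}).$$
By (7), in Case I this is at most $CR_0^{d+2}(\Theta^{-1}+k^{-1})h^2$. In Case II it is at most $C(k^{4\gamma-2/d}+k^{3\gamma-1})h^2=o(h^2)$. For $\Theta$ and then $n$ large, both bounds are below $h^2/(2A)$, which gives $V_n(y)<\inf_DV_n+h^2/A$. None of the conditions imposed on $n$ depends on the sample. ∎

*Proof of Theorem 1.5 (ii).* Let $\beta(n)$ be the largest integer $A\in[1,n]$ with $n_0(A)\le n$, or $1$ if there is none. Then $\beta(n)\to\infty$. By Proposition 4.2 and the Borel–Cantelli lemma, almost surely, for all large $n$, some $y\in\bar\chi_n^\beta$ satisfies $V(y)\ge\beta(n)h^2$. Lemma 4.1 gives $V(y)/V^*\ge\beta(n)/C_0\to\infty$. ∎

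**Remark 4.5.** Part (ii) fails without neighbors. For $\Lambda=\mathbf 1_{\{0\}}$, the function $\sqrt{g_x}$ is $1$-Lipschitz. Hence $|\sqrt{2V_n(x)}-\sqrt{2V(x)}|$ is at most the Wasserstein distance $W_2(P_n,P)$. For $d\ge5$, Fournier and Guillin [4, Theorem 1] give $\mathbb E\,W_2^2(P_n,P)\le C_dn^{-2/d}$. By (3), the conclusions of (i) then hold in probability as soon as $n/k\to\infty$. In these dimensions, and for $\delta=0$, linking each unit to its grid neighbors thus raises the required sample size by a factor of order at least $k^{2/d}\log k$.
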